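\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\minimize}{minimize}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\oma}{\omega_{\mathrm{av}}}
\newcommand{\omc}{\omega_{\mathcal{C}}}
\newcommand{\omu}{\omega_{\mathcal{U}}}
\newcommand{\omr}{\omega_{\mathcal{R}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sq}[1]{\|#1\|^2}
\newcommand{\sqM}[1]{\|#1\|_M^2}

\title{MURANA Revisited: A Short Proof of Linear Convergence\\
by a Three-Point Jensen Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MURANA, introduced by Condat and Richt\'arik, is a variance-reduced proximal
gradient method that includes SAGA, loopless SVRG and DIANA. We give a short
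proof of its linear convergence theorem, with the original assumptions,
stepsizes, Lyapunov function and rate. The longest part of the original proof,
which deals with the dependence between the stochastic operators, is replaced by
Jensen's inequality for three points. This explains the constant in the stepsize
condition and shows how to improve it slightly under partial participation.
\end{abstract}

\section{Introduction}

Let $F_1,\ldots,F_M$ be convex functions on $\mathbb{R}^d$ with $L$-Lipschitz
gradients, and let $R:\mathbb{R}^d\to\mathbb{R}\cup\{+\infty\}$ be proper, closed
and convex. The problem of interest is
\begin{equation}\label{eq:pb}
\minimize_{x\in\mathbb{R}^d}\ R(x)+F(x),
\qquad\text{where}\quad F\eqdef\frac1M\sum_{m=1}^M F_m .
\end{equation}
Only the average $F$ is assumed to be $\mu$-strongly convex, with $\mu>0$. We
write $x^\star$ for the unique solution and, for $\gamma>0$,
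$\prox_{\gamma R}(w)\eqdef\argmin_x\big(\gamma R(x)+\frac12\sq{x-w}\big)$.

We use three textbook facts \citep{bau17}. For all $w,x\in\mathbb{R}^d$ and all $m$,
\begin{align}
\|\prox_{\gamma R}(w)-x^\star\|&\le\|w-x^\star+\gamma\nabla F(x^\star)\|,\label{eq:prox}\\
\sq{\nabla F_m(x)-\nabla F_m(x^\star)}&\le
L\,\langle x-x^\star,\nabla F_m(x)-\nabla F_m(x^\star)\rangle,\label{eq:coco}\\
\mu\sq{x-x^\star}&\le\langle x-x^\star,\nabla F(x)-\nabla F(x^\star)\rangle.\label{eq:mono}
\end{align}
The first holds because $\prox_{\gamma R}$ is nonexpansive and maps
$x^\star-\gamma\nabla F(x^\star)$ to $x^\star$. The other two are cocoercivity of
$\nabla F_m$ and strong monotonicity of $\nabla F$. The proofs invoke no other
result from the optimization literature.

\subsection{Variance reduction and its analyses}

Variance-reduced methods solve \eqref{eq:pb} with cheap random gradient
estimates, corrected by control variates that approach the vectors
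$\nabla F_m(x^\star)$. Examples are SAGA \citep{def14}, L-SVRG
\citep{hof15,kov20} and DIANA \citep{mis19,hor19}. \citet{con22} gathered them in
one algorithm, MURANA, and proved one linear convergence theorem for it. The
theorem allows dependent stochastic operators and compressed model updates, and
it takes advantage of a negative \textbf{offset} in the variance bound.

The original proof is the only one we know of the full statement. The unified
theorem of \citet{gor20} takes a second-moment bound on the gradient estimate as
a hypothesis and does not compress the model update. \citet{mor20} obtain closely
related rates when one function is sampled per iteration. Among recent short
proofs, that of \citet{far26} treats SAGA with $R=0$ and stepsize $1/(6L)$, and
that of \citet{zhu26} treats SAG, SAGA and IAG by bounding delays, which gives
high-probability guarantees for the two stochastic methods.

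\subsection{Contributions}

We prove the theorem of \citet{con22} at full strength, in the three short steps
of Appendix~\ref{app:main}. The Lyapunov function is theirs. Compared with their
Appendix~C, the following changes.
\begin{itemize}
\item[(i)] \textbf{The offset is canceled directly.} The original proof splits the
inputs of the operators into a mean and a centered part, applies the Peter--Paul
inequality to each, recombines the pieces, discards one term, and argues on the
sign of another. We do none of this. The offset is exactly one of the three terms
of a Jensen inequality, so it cancels. This is the new idea of the paper.
\item[(ii)] \textbf{One line handles all the updates.} The model and the control
variates obey the same inequality, which needs no auxiliary variance constants.
\item[(iii)] \textbf{There are no intermediate recursions.} We bound the increment
of the Lyapunov function in one chain, without splitting an inner product or
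carrying a residual term.
\end{itemize}
The argument in (i) also leads to a slightly better constant (Theorem~\ref{th:pp}).

Items (ii) and (iii) are economical uses of known ideas. The inequality in (ii)
is derived twice by \citet{con22} and appears for the control variates of DIANA
in \citet{hor19}. Weighting each block by the inverse of its update rate and then
looking at the increment is how \citet{com19} analyze random block-coordinate
iterations. Applying \eqref{eq:coco} and then \eqref{eq:mono} to the same inner
product is classical; compare Lemma~4.3 of \citet{mor20}. Finally, the bound that
(i) establishes is implicit in \citet{con22} and descends from the variance bound
with a free parameter in \citet{def14}; only its derivation is ours.

\section{The framework: MURANA}

\subsection{Stochastic operators}

We say that a stochastic operator $\mathcal{S}$ has \textbf{gain} $\omega\ge0$ if
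\[
\E\,\mathcal{S}(v)=v\quad\text{and}\quad
\E\sq{\mathcal{S}(v)-v}\le\omega\sq{v}\qquad\text{for all }v\in\mathbb{R}^d .
\]
Iteration $k$ uses operators $\mathcal{C}_m^k$ and $\mathcal{U}_m^k$, for
$m=1,\ldots,M$, and $\mathcal{R}^k$, with respective gains $\omc$, $\omu$ and
$\omr$. They are drawn independently of the previous iterations, and
$\mathcal{R}^k$ is independent of the others. The $2M$ operators
$\mathcal{C}_m^k$, $\mathcal{U}_m^k$ may depend on each other in any way.

For a tuple $v=(v_1,\ldots,v_M)$ of vectors, we write
\[
\bar v\eqdef\frac1M\sum_{m=1}^M v_m,\qquad
\sqM{v}\eqdef\frac1M\sum_{m=1}^M\sq{v_m},\qquad
\text{so that}\quad\|\bar v\|\le\|v\|_M .
\]
The last assumption is that, for an \textbf{average gain} $\oma$ and an
\textbf{offset} $\zeta$ with $0\le\zeta\le\oma$,
\begin{equation}\label{eq:av}
\E\Big\|\frac1M\sum_{m=1}^M\mathcal{C}_m^k(v_m)-\bar v\Big\|^2
\le\oma\sqM{v}-\zeta\sq{\bar v}\qquad\text{for all $k$ and $v$.}
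\end{equation}
\citet{szl21} call a bound of this form an AB inequality.

\subsection{The algorithm}

MURANA has parameters $\gamma,\lambda,\rho>0$ and starts from arbitrary
$x^0,h_1^0,\ldots,h_M^0\in\mathbb{R}^d$. With
$h^k\eqdef\frac1M\sum_{m}h_m^k$, iteration $k\ge0$ is
\begin{align*}
d^{k+1}&\eqdef\frac1M\sum_{m=1}^M\mathcal{C}_m^k\big(\nabla F_m(x^k)-h_m^k\big),\\
\tilde x^{k+1}&\eqdef\prox_{\gamma R}\big(x^k-\gamma(h^k+d^{k+1})\big),\\
x^{k+1}&\eqdef x^k+\rho\,\mathcal{R}^k\big(\tilde x^{k+1}-x^k\big),\\
h_m^{k+1}&\eqdef h_m^k+\lambda\,\mathcal{U}_m^k\big(\nabla F_m(x^k)-h_m^k\big),
\qquad m=1,\ldots,M .
\end{align*}

\subsection{Convergence result}

Let $h_m^\star\eqdef\nabla F_m(x^\star)$.

\begin{theorem}[Linear convergence of MURANA; \citealp{con22}]\label{th:main}
Let $0<\lambda\le\frac1{1+\omu}$, $0<\rho\le\frac1{1+\omr}$ and $b>1$, and put
\[
a\eqdef\max\big(1-(1+b)\zeta,\,0\big),\qquad
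K\eqdef a+(1+b)^2\oma,\qquad
\beta\eqdef(b^2+b)\,\oma .
\]
Let $0<\gamma<\frac{2}{LK}$ and $\eta\eqdef1-\frac{\gamma LK}{2}\in(0,1)$. Then
\[
\Psi^k\eqdef\sq{x^k-x^\star}
+\frac{\rho}{\lambda}\,\gamma^2\beta\,\frac1M\sum_{m=1}^M\sq{h_m^k-h_m^\star}
\]
satisfies $\E\,\Psi^k\le c^k\Psi^0$ for all $k\ge0$, with
\[
c\eqdef1-\min\big\{2\rho\gamma\eta\mu,\ \lambda(1-b^{-2})\big\}<1 .
\]
\end{theorem}

This is the original statement, in which $1/\lambda$ and $1/\rho$ are written
$1+\omu'$ and $1+\omr'$. Note that $K>0$, since $\oma=0$ forces $a=1$, and that
$c>0$, since $\lambda\le1$. The proof is in Appendix~\ref{app:main}.

The proof gives a meaning to $a$. For any vectors $p$ and $q$, put the weight
$\zeta$ on $p-q$ and the weight $b\zeta$ on $p+q/b$. These two weights balance at
$p$, and $a$ is the \textbf{least weight to add at $p$} to make the total at
least~$1$.

\section{Particular cases: SAGA and L-SVRG}

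Suppose that $M\ge2$, that one function is sampled uniformly per iteration, and
that $\mathcal{R}^k$ is the identity, with $\rho=1$. As shown by \citet{con22},
$\oma=\zeta=1$, and suitable operators $\mathcal{U}_m^k$ give SAGA, with
$\lambda=1/M$, or L-SVRG, with $\lambda$ the probability of a full gradient pass.
Then $a=0$, and the choice $b=\sqrt6-1$, $\gamma=1/(6L)$ in
Theorem~\ref{th:main} gives
\[
c\le1-\min\Big\{\frac{\mu}{6L},\frac{\lambda}{2}\Big\}.
\]
So Appendix~\ref{app:main} also proves, for every $R$, the rates that
\citet{far26} and \citet{kov20} establish by dedicated arguments for $R=0$.

\section{Particular case: DIANA with partial participation}

Combining compression with sampling of the nodes, as in the algorithm DIANA-PP of
\citet{con22}, leads to $0<\zeta<\oma$. In this regime, using the Cauchy--Schwarz
inequality in place of Jensen's gives a smaller constant.

\begin{theorem}[Linear convergence with a smaller constant]\label{th:pp}
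If $\zeta>0$, Theorem~\ref{th:main} remains true with $a$ replaced by
\[
a_\star\eqdef\max\Big(1-\frac{(1+b)^2\,\oma\,\zeta}{\oma+b\zeta},\,0\Big).
\]
Moreover, $a_\star\le a$, with strict inequality if $\zeta<\oma$ and $a>0$.
\end{theorem}

The proof is in Appendix~\ref{app:pp}. The gain is modest: for $b=2$,
$\zeta=0.1$ and $\oma=0.2$, the constant $K$ decreases from $2.5$ to $2.35$.

\section{Conclusion}

Linear convergence of MURANA follows from one bound on a damped random update,
one Jensen inequality, and the three facts
\eqref{eq:prox}--\eqref{eq:mono} familiar from the analysis of proximal gradient
descent. We leave two questions open.
\begin{enumerate}
\item Does the three-point argument have a counterpart for biased operators?
\item \citet{mor20} obtain better constants on well-conditioned problems when all
control variates are refreshed together. Is there an equally short proof of such
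a refinement under \eqref{eq:av}?
\end{enumerate}

\begin{thebibliography}{13}

\bibitem[Bauschke and Combettes(2017)]{bau17}
H.~H. Bauschke and P.~L. Combettes.
\newblock \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}.
\newblock Springer, 2nd edition, 2017.

\bibitem[Combettes and Pesquet(2019)]{com19}
P.~L. Combettes and J.-C. Pesquet.
\newblock Stochastic quasi-Fej\'er block-coordinate fixed point iterations with
random sweeping II: Mean-square and linear convergence.
\newblock \emph{Math. Program.}, 174, 2019. arXiv:1704.08083.

\bibitem[Condat and Richt\'arik(2022)]{con22}
L.~Condat and P.~Richt\'arik.
\newblock MURANA: A generic framework for stochastic variance-reduced optimization.
\newblock In \emph{Proc. of Mathematical and Scientific Machine Learning (MSML)},
2022. arXiv:2106.03056.

\bibitem[Defazio et~al.(2014)]{def14}
A.~Defazio, F.~Bach, and S.~Lacoste-Julien.
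\newblock SAGA: A fast incremental gradient method with support for non-strongly
convex composite objectives.
\newblock In \emph{Proc. of NIPS}, 2014.

\bibitem[Fareed and Lodhi(2026)]{far26}
K.~Fareed and A.~Lodhi.
\newblock Variance reduction note 6: The convergence of SAGA.
\newblock arXiv:2611.33782, 2026.

\bibitem[Gorbunov et~al.(2020)]{gor20}
E.~Gorbunov, F.~Hanzely, and P.~Richt\'arik.
\newblock A unified theory of SGD: Variance reduction, sampling, quantization and
coordinate descent.
\newblock In \emph{Proc. of AISTATS}, 2020.

\bibitem[Hofmann et~al.(2015)]{hof15}
T.~Hofmann, A.~Lucchi, S.~Lacoste-Julien, and B.~McWilliams.
\newblock Variance reduced stochastic gradient descent with neighbors.
\newblock In \emph{Proc. of NIPS}, 2015.

\bibitem[Horv\'ath et~al.(2019)]{hor19}
S.~Horv\'ath, D.~Kovalev, K.~Mishchenko, S.~Stich, and P.~Richt\'arik.
\newblock Stochastic distributed learning with gradient quantization and variance
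reduction.
\newblock arXiv:1904.05115, 2019.

\bibitem[Kovalev et~al.(2020)]{kov20}
D.~Kovalev, S.~Horv\'ath, and P.~Richt\'arik.
\newblock Don't jump through hoops and remove those loops: SVRG and Katyusha are
better without the outer loop.
\newblock In \emph{Proc. of ALT}, 2020.

\bibitem[Mishchenko et~al.(2019)]{mis19}
K.~Mishchenko, E.~Gorbunov, M.~Tak\'a\v{c}, and P.~Richt\'arik.
\newblock Distributed learning with compressed gradient differences.
\newblock arXiv:1901.09269, 2019.

\bibitem[Morin and Giselsson(2020)]{mor20}
M.~Morin and P.~Giselsson.
\newblock Sampling and update frequencies in proximal variance-reduced stochastic
gradient methods.
\newblock arXiv:2002.05545, 2020.

\bibitem[Szlendak et~al.(2021)]{szl21}
R.~Szlendak, A.~Tyurin, and P.~Richt\'arik.
\newblock Permutation compressors for provably faster distributed nonconvex
optimization.
\newblock arXiv:2110.03300, 2021.

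\bibitem[Zhu et~al.(2026)]{zhu26}
F.~Zhu, R.~W. Heath~Jr., and A.~Mitra.
\newblock A short and unified convergence analysis of the SAG, SAGA, and IAG
algorithms.
\newblock arXiv:2602.05304, 2026.

\end{thebibliography}

\newpage
\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Fix $k\ge0$, let $\E_k$ be the expectation conditional on the previous
iterations, and set
\[
z\eqdef x^k-x^\star,\quad
g_m\eqdef\nabla F_m(x^k)-h_m^\star,\quad
e_m\eqdef h_m^k-h_m^\star,\quad
s\eqdef h^k+d^{k+1}-\nabla F(x^\star).
\]
Thus $\Psi^k=\sq z+\frac\rho\lambda\gamma^2\beta\sqM e$, and
$s=\bar e+\frac1M\sum_m\mathcal{C}_m^k(g_m-e_m)$ has mean $\E_k s=\bar g$.

\paragraph{Step 1: the gradient estimate.}
The points $\bar g$, $\bar g-\bar e$, $\bar g+\bar e/b$, with weights $a$,
$\zeta$, $b\zeta$, have barycenter $\bar g$ and total weight at least $1$. By
Jensen's inequality,
\begin{equation}\label{eq:jensen}
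\sq{\bar g}\le a\sq{\bar g}+\zeta\sq{\bar g-\bar e}+b\zeta\sq{\bar g+\bar e/b}.
\end{equation}
We bound the variance of $s$ by \eqref{eq:av} and its squared mean by
\eqref{eq:jensen}, so that the offset cancels. Since $\zeta\le\oma$ and
$\|\bar v\|\le\|v\|_M$, we get
\begin{align}
\E_k\sq s&\le\sq{\bar g}-\zeta\sq{\bar g-\bar e}+\oma\sqM{g-e}\notag\\
&\le a\sqM g+b\,\oma\sqM{g+e/b}+\oma\sqM{g-e}\notag\\
&=(K-\beta)\sqM g+b^{-2}\beta\sqM e .\label{eq:est}
\end{align}
In the last line the two cross terms cancel, $K-\beta=a+(1+b)\oma$, and
$b^{-2}\beta=(1+1/b)\oma$.

\paragraph{Step 2: the updates.}
If $\mathcal{S}$ has gain $\omega$ and $0<t\le\frac1{1+\omega}$, then
$t^2\,\E\sq{\mathcal{S}(w)}\le t\sq w$ for all $w$. Hence, for all
$u,v\in\mathbb{R}^d$,
\begin{equation}\label{eq:damp}
\E\sq{u+t\,\mathcal{S}(v-u)}-\sq u
\le2t\langle u,v-u\rangle+t\sq{v-u}=t\big(\sq v-\sq u\big).
\end{equation}
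This applies to $h_m^{k+1}-h_m^\star$, with
$(\mathcal{S},t,u,v)=(\mathcal{U}_m^k,\lambda,e_m,g_m)$. After further
conditioning on $d^{k+1}$, it applies to $x^{k+1}-x^\star$, with
$(\mathcal{S},t,u,v)=(\mathcal{R}^k,\rho,z,\tilde x^{k+1}-x^\star)$, and there
$\|v\|\le\|z-\gamma s\|$ by \eqref{eq:prox}.

\paragraph{Step 3: the increment.}
Averaging \eqref{eq:coco} over $m$ gives $\sqM g\le L\langle z,\bar g\rangle$, and
$2-\gamma LK=2\eta>0$. Therefore
\begin{align*}
\frac{\E_k\Psi^{k+1}-\Psi^k}{\rho}
&\le\E_k\sq{z-\gamma s}-\sq z+\gamma^2\beta\big(\sqM g-\sqM e\big)
&&\text{by \eqref{eq:damp}}\\
&\le-2\gamma\langle z,\bar g\rangle+\gamma^2K\sqM g-(1-b^{-2})\gamma^2\beta\sqM e
&&\text{by \eqref{eq:est}}\\
&\le-2\gamma\eta\langle z,\bar g\rangle-(1-b^{-2})\gamma^2\beta\sqM e
&&\text{by \eqref{eq:coco}}\\
&\le-2\gamma\eta\mu\sq z-(1-b^{-2})\gamma^2\beta\sqM e
&&\text{by \eqref{eq:mono}.}
\end{align*}
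By the definition of $c$, the last line is at most $-(1-c)\Psi^k/\rho$. So
$\E_k\Psi^{k+1}\le c\,\Psi^k$, and the theorem follows by taking expectations and
by induction on $k$.\hfill$\square$

\section{Proof of Theorem~\ref{th:pp}}\label{app:pp}

Let $\theta\eqdef(1+b)^2\oma\zeta/(\oma+b\zeta)$. Since
$(1+b)\bar g=(\bar g-\bar e)+b(\bar g+\bar e/b)$, the Cauchy--Schwarz inequality
gives
\[
(1+b)^2\sq{\bar g}\le\Big(\frac1\zeta+\frac b{\oma}\Big)
\Big(\zeta\sq{\bar g-\bar e}+b\,\oma\sq{\bar g+\bar e/b}\Big).
\]
The second factor is thus at least $\theta\sq{\bar g}$. As $a_\star+\theta\ge1$,
\[
\sq{\bar g}\le a_\star\sq{\bar g}+\zeta\sq{\bar g-\bar e}
+b\,\oma\sq{\bar g+\bar e/b}.
\]
Used in place of \eqref{eq:jensen}, this yields \eqref{eq:est} with
$K=a_\star+(1+b)^2\oma$. Steps 2 and 3 are unchanged. Finally, $\zeta\le\oma$
implies $\theta\ge(1+b)\zeta$, strictly if $\zeta<\oma$, which gives the
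comparison between $a_\star$ and $a$.\hfill$\square$

\end{document}
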